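\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[letterpaper,margin=1.2in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bFDR}{\textnormal{bFDR}}
\newcommand{\bPhi}{\bar{\Phi}}
\newcommand{\BSL}{B_{\textnormal{SL}}}
\newcommand{\BTS}{B_{\textnormal{TSSL}}}
\newcommand{\BSt}{B_{\textnormal{Storey}}}

\title{A sharp factor of two for the Support Line procedure\\ under Gaussian equicorrelation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Support Line (SL) procedure and its adaptive versions control the boundary false discovery rate (bFDR), the probability that the last rejection is false, when the $p$-values are independent. Their use with positively correlated statistics has rested on simulations. We study the model used in those simulations: one-sided tests of point null hypotheses, based on unit-variance Gaussian statistics with a common correlation $\rho\in[0,1)$. We prove that SL at level $q$ has bFDR at most $2q$, for every number of tests, mean vector, correlation and level. The constant $2$ is optimal, because for fixed $\rho$ the worst-case ratio $\bFDR/q$ tends to $2/(2-\rho)$ as $q\to0$. For $q\le1/4$ we also give explicit bounds, free of $\rho$ and of the number of tests, for the two-stage SL procedure and for the Storey adjustment with threshold $q$. Neither keeps its guarantee from the independent case. The worst-case bFDR of the two-stage procedure is at least $2q$ at each of these levels, and that of the Storey adjustment has exact order $q\{\log(1/q)\}^{1/3}$ as $q\to0$.
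\end{abstract}

\section{Introduction}

Test statistics from a single study are often positively correlated, for example because several treatments are compared with one control group. The Benjamini--Hochberg procedure (BH, \citealp{bh95}) can be used in such studies because it controls the false discovery rate (FDR) under positive regression dependence \citep{by01}.

The FDR is an average over the rejection set, and it says little about the weakest discoveries. The boundary FDR (bFDR, \citealp{sxf24,xsf26}) is the probability that the rejection with the largest $p$-value is false. The Support Line (SL) procedure controls it under independence. The usual argument for positive dependence does not extend to SL, which is not monotone: lowering a $p$-value can reduce the number of rejections.

\citet{mx26} developed versions of SL that estimate the number of true nulls, and proved bFDR bounds for them under independence. In simulations with equicorrelated Gaussian statistics, two of these appeared robust: the two-stage procedure (TSSL), and the Storey adjustment with its threshold set to the level $q$. They left finite-sample guarantees under dependence as an open problem, both for SL and for the adaptive procedures.

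In this paper we give such guarantees for one-sided tests in the equicorrelated Gaussian model. The main result (Section \ref{sec:main}) is that SL at level $q$ satisfies
\[
\bFDR\le 2q
\]
for all numbers of tests, all means and all correlations $\rho\in[0,1)$, and that no smaller constant works for all $q$. Halving the level therefore makes SL valid without any knowledge of $\rho$. Some correction is necessary, since for every $q<1/2$ the bFDR can exceed $q$. For the two adaptive procedures, with $q\le 1/4$, we prove correlation-free upper bounds, together with lower bounds showing that their guarantees under independence do not carry over.

The proof follows the rejection threshold as the common factor varies. Errors accumulate when the threshold moves together with the factor, and so stays at a fixed distance from the center of the nulls. This requires a steep edge in the density of the statistics. A Gaussian mixture in which the nulls are not rare cannot rise much faster than the null density falls. The extreme case is a group of non-nulls at the mirror image of the nulls about the threshold, and this reflection produces the factor two.

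\section{Background}

\subsection{Boundary FDR and support line procedures}

Let $p_1,\dots,p_m$ be $p$-values for null hypotheses $H_1,\dots,H_m$, of which $m_0=\pi_0m$ are true. If a procedure rejects the hypotheses with the $R$ smallest $p$-values, its boundary FDR is
\[
\bFDR\coloneqq\P(R>0,\ H_{(R)}\text{ is true}).
\]
The support line with slope $\ell>0$ takes $R$ to be the largest maximizer of $\ell k-p_{(k)}$ over $k=0,\dots,m$, where $p_{(0)}\coloneqq0$. This number is nondecreasing in $\ell$. We consider three procedures.
\begin{enumerate}
\item \textbf{SL$(q)$} uses the slope $q/m$.
\item \textbf{TSSL$(q)$} first computes the number $R_1$ of rejections made by SL$(q)$. It stops there if $R_1\in\{0,m\}$, and otherwise uses the slope $q/(m-R_1)$.
\item \textbf{Storey$(q)$} uses the slope $q/\hat m_0$, where $\hat m_0=(1+\#\{j:p_j>q\})/(1-q)$ is the estimator of \citet{sts04}, and maximizes only over $k$ with $p_{(k)}\le q$.
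\end{enumerate}
For independent $p$-values with uniform nulls, the bFDR of these procedures is at most $\pi_0q$, $q/(1-q)$ and $q$, respectively \citep{sxf24,mx26}.

\subsection{Error control under dependence}

Write $\phi$ and $\Phi$ for the standard normal density and cdf, $\bPhi=1-\Phi$, and $z_q=\bPhi^{-1}(q)$. Throughout the paper,
\begin{equation}\label{eq:model}
Z_j=\mu_j+\sqrt{\rho}\,W+\sqrt{1-\rho}\,\varepsilon_j,\qquad p_j=\bPhi(Z_j),\qquad H_j:\mu_j=0,
\end{equation}
where $W,\varepsilon_1,\dots,\varepsilon_m$ are independent standard normal variables, $\mu\in\mathbb R^m$ and $0\le\rho<1$. This is the model for $m$ Gaussian treatment groups of size $n$ compared with one control group of size $n_0$, with a known common variance. In that case $\rho=n/(n+n_0)$.

The closest earlier result is due to \citet[Proposition 3]{mix26}, who proved that SL$(q)$ has bFDR at most $q$ under positive regression dependence when $m=2$. Under unrestricted dependence, its worst-case bFDR is $\min\{1,\pi_0q(m-m_0+\sum_{j\le m_0}1/j)\}$ \citep{crossing}, which equals one for large $m$ at any fixed $\pi_0>0$. \citet{zzzr26} construct different procedures for arbitrary dependence by closure, and \citet{grx26} treat conformal $p$-values.

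For the FDR, the robustness of two-stage and Storey-type estimators under equicorrelation was examined by \citet{bky06} and \citet{br09}. Our large-$m$ lower bounds condition on $W$ and pass to the limiting cdf, as in \citet{fdr07}, \citet{dobriban26} and \citet{lei26}. Like \citet{lei26} for BH, we measure the effect of dependence by the worst-case inflation as $q\to0$.

\section{The bFDR under equicorrelation}\label{sec:main}

Let $\BSL(q,\rho)$ be the supremum of the bFDR of SL$(q)$ over all $m$ and $\mu$ in model \eqref{eq:model}, and define $\BTS$ and $\BSt$ in the same way. All lower bounds below use non-nulls that share a single positive mean. The proofs are in Section \ref{sec:proofs}.

\paragraph{Support Line procedure.} The first result needs no condition beyond the model.

\begin{thm}\label{thm:main}
In model \eqref{eq:model}, for every $m\ge1$, $\mu\in\mathbb R^m$, $\rho\in[0,1)$ and $q\in(0,1]$, the procedure \textnormal{SL}$(q)$ satisfies
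\[
\bFDR\le2q.
\]
\end{thm}

The next result identifies the exact cost of each correlation at small levels.

\begin{thm}\label{thm:sharp}
\textnormal{(a)} For every $\rho\in(0,1)$,
\[
\lim_{q\to0}\frac{\BSL(q,\rho)}{q}=\frac{2}{2-\rho}.
\]
In particular, the constant in Theorem \ref{thm:main} cannot be reduced.

\textnormal{(b)} For every $q\in(0,1/2)$, there is a $\rho\in(0,1)$ with $\BSL(q,\rho)>q$.
\end{thm}

\begin{remark}
By Theorem \ref{thm:main}, \textnormal{SL}$(\alpha/2)$ controls the bFDR at level $\alpha$ throughout model \eqref{eq:model}. By conditioning, this remains true for random means that are independent of the noise.
\end{remark}

\paragraph{Adaptive procedures.} A large value of $W$ lowers all the $p$-values and also lowers the estimate of $m_0$. The combined effect can still be bounded uniformly in $\rho$. Put
\[
b_q\coloneqq\frac12+\frac{z_q}{\sqrt{2\pi}}.
\]

\begin{thm}\label{thm:adaptive}
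For every $q\in(0,1/4]$ and $\rho\in[0,1)$,
\[
\BSt(q,\rho)\le q(1+b_q),\qquad \BTS(q,\rho)\le2q+\frac{q\,b_q}{1-q}.
\]
The first bound also holds for $\BSL$. Moreover, $\BSt$ and $\BTS$ are at most $q(3+2z_q^{2/3})$.
\end{thm}

\paragraph{Two-stage SL procedure.} The term $2q$ in the bound for TSSL is unavoidable.

\begin{proposition}\label{prop:tssl}
Let $q\in(0,1/4]$ and $m\ge2$. The supremum over $\mu$ and $\rho$ of the bFDR of \textnormal{TSSL}$(q)$ in model \eqref{eq:model} is at least $(2-1/m)q$.
\end{proposition}

This exceeds the bound $q/(1-q)$ that holds under independence, already for $m=2$.

\paragraph{Storey adjustment.} For this procedure there is no universal constant, although the inflation grows very slowly.

\begin{thm}\label{thm:storey}
For every $\rho\in(0,1)$, we have $\BSt(q,\rho)/q\to1/(1-\rho)$ as $q\to0$. Moreover, as $q\to 0$,
\[
\sup_{0\le\rho<1}\BSt(q,\rho)\asymp q\{\log(1/q)\}^{1/3}.
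\]
\end{thm}

The difference from SL comes from configurations with very small $\pi_0$, where the non-nulls can form an arbitrarily steep edge. The bFDR of SL then carries a small factor $\pi_0$. An accurate estimate of $\pi_0$ removes this factor and leaves the edge in place.

\section{Numerical illustration}

Table \ref{tab:bounds} evaluates the bounds at three common levels. No simulation is involved. For a target bFDR of $0.2$, both SL$(0.1)$ and Storey$(0.099)$ are valid throughout model \eqref{eq:model}. The procedure TSSL$(1/6)$ meets this target under independence, but by Proposition \ref{prop:tssl} its bFDR can exceed $0.33$ with $m=64$ equicorrelated statistics.

\begin{table}[h]
\centering
\caption{Bounds on the worst-case bFDR over $m$, $\mu$ and $\rho$. Upper bounds are rounded up.}
\label{tab:bounds}
\begin{tabular}{lccc}
\hline
\textbf{Procedure} & $q=0.05$ & $q=0.1$ & $q=0.2$\\
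\hline
SL$(q)$, upper bound & 0.100 & 0.200 & 0.368\\
Storey$(q)$, upper bound & 0.108 & 0.202 & 0.368\\
TSSL$(q)$, upper bound & 0.161 & 0.313 & 0.609\\
TSSL$(q)$, lower bound & 0.100 & 0.200 & 0.400\\
\hline
\end{tabular}
\end{table}

\section{Discussion}

In model \eqref{eq:model}, the price of an unknown correlation for SL is at most a halving of the level. Two questions remain.

\paragraph{Conventional levels.} Our examples approach the constant $2$ only as $q\to0$ and $\rho\to1$. At a given level the worst case can be smaller, as the entry for SL$(0.2)$ in Table \ref{tab:bounds} shows. We have not determined the exact worst case at a fixed $q$ for any of the procedures. We also have not proved a bound on $\BTS(q,\rho)/q$ that is uniform in both arguments.

\paragraph{Other forms of dependence.} The proofs use the fact that the factor shifts all statistics by the same amount. They do not cover unequal loadings, several factors, two-sided tests or estimated variances.

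\section{Proofs}\label{sec:proofs}

\paragraph{Notation.} We may assume $m_0\ge1$. We take $q<1/2$ for SL, since Theorem \ref{thm:main} is otherwise trivial, and $q\le1/4$ for the other procedures. Put
\[
a=\sqrt\rho,\quad\sigma=\sqrt{1-\rho},\quad\zeta=z_q,\quad c=\sigma\zeta,\quad\theta_j=\mu_j/\sigma,\quad X_j=\theta_j+\varepsilon_j,
\]
so that $Z_j=aW+\sigma X_j$. When $W=w$, a point $t\in(0,1)$ on the $p$-value scale has coordinates
\[
z=\bPhi^{-1}(t),\qquad u=\frac{z-aw}{\sigma},\qquad y=\frac{w-az}{\sigma}=\sigma w-au.
\]
The $u$-coordinate of $p_j$ is $X_j$. The map $(w,u)\mapsto(z,y)$ is orthogonal, so
\begin{equation}\label{eq:rotate}
\phi(w)\phi(u)=\phi(z)\phi(y).
\end{equation}
We use the standard facts that $\bPhi/\phi$ is decreasing on $\mathbb R$ and that, for $z>0$ and $x\ge0$,
\[
\frac{z\phi(z)}{1+z^2}\le\bPhi(z)\le\frac{\phi(z)}z,\qquad\bPhi(z+x)\le e^{-zx}\bPhi(z).
\]

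Fix a true null $i$. To each procedure we attach a slope $\ell$ that does not depend on $p_i$, and a constant $\lambda\le1/2$:
\[
\begin{array}{lll}
\text{SL:}&\ell=q/m,&\lambda=q,\\[2pt]
\text{Storey:}&\ell=q(1-q)/(1+\#\{j\ne i:p_j>q\}),&\lambda=q,\\[2pt]
\text{TSSL:}&\ell=q/(m-R_1^{(i)}),&\lambda=2q.
\end{array}
\]
Here $R_1^{(i)}$ is the number of rejections when the slope $q/m$ is applied to $(p_j)_{j\ne i}$. Let $N(t)$ count the indices $j\ne i$ with $p_j\le t$, omitting those with $p_j>q$ in the case of Storey$(q)$. With an independent $U\sim\text{Uniform}(0,1)$, define
\[
V(t)=\ell N(t)-t\quad(t\ge0),\qquad T=\max\{t:V(t)\ge\max V-U\ell\}.
\]
Holding $(X_j)_{j\ne i}$ and $U$ fixed, we regard $\ell$ and $T$ as functions of the value $w$ of $W$. We write $y(w)$ for the $y$-coordinate of $T(w)$.

The nulls are exchangeable, so Lemma \ref{lem:rep} below gives, for every $w_0\le\infty$,
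\begin{equation}\label{eq:master}
\bFDR\le\bPhi(w_0)+m_0\,\E\int_{-\infty}^{w_0}\ell(w)\,1\{T(w)\le\lambda\}\,\frac{\phi(y(w))}{\sigma}\,dw.
\end{equation}
For SL and Storey$(q)$, this is an equality when $w_0=\infty$.

For SL we always have $T\le q$, and we define
\[
\nu_r(w)=\P(|y(w)|\le r),\qquad S(r)=\frac1\sigma\int_{-\infty}^{\zeta+\sigma}\nu_r(w)\,dw.
\]
Since $\phi(y)=\int_{|y|}^\infty r\phi(r)\,dr$, taking $w_0=\zeta+\sigma$ in \eqref{eq:master} yields
\begin{equation}\label{eq:layer}
\frac{\bFDR}{q}\le e^{-c}+\pi_0\,\phi(0)\int_0^\infty re^{-r^2/2}S(r)\,dr.
\end{equation}

\medskip
\noindent\textbf{Theorem \ref{thm:main}.} In model \eqref{eq:model}, SL$(q)$ has bFDR at most $2q$.

\begin{proof}
\textbf{Case 1:} $\rho\le1/2$. By \eqref{eq:master} with $w_0=\infty$ and Lemma \ref{lem:path}, $\bFDR\le\pi_0q/\sigma^2\le2q$.

\medskip
\noindent\textbf{Case 2:} $\rho>1/2$ and $c\le5$. Take $w_0=\zeta+\sigma/2$, and note that $(1-a)\zeta/\sigma=c/(1+a)\le0.586c$. By \eqref{eq:master} and Lemma \ref{lem:path},
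\[
\frac{\bFDR}q\le e^{-c/2}+\frac12+\phi(0)\Big(0.586c+\frac12\Big)\le e^{-c/2}+0.7+0.234c.
\]
The last expression is convex in $c$, and it is below $2$ at both $c=0$ and $c=5$.

\medskip
\noindent\textbf{Case 3:} $\rho>1/2$ and $c>5$. Let $Q(r)=4r+(6.2-4r^2)/c$, so that
\[
\int_0^\infty re^{-r^2/2}Q(r)\,dr=\frac2{\phi(0)}-\frac{1.8}c.
\]
For $r\le c/4$, Lemma \ref{lem:time}(b) gives $S(r)\le Q(r)+\log(1/\pi_0)/c$. For $r=c/4+x$ with $x>0$, Lemma \ref{lem:path} gives
\[
S(r)\le r+1+0.586c=Q(r)+\Big(0.086c+1-\frac{6.2}c\Big)+\Big(\frac{4x^2}c-x\Big).
\]
Integrating by parts and using the lower bound on $\bPhi$,
\[
\int_{c/4}^\infty re^{-r^2/2}\Big(\frac{4x^2}c-x\Big)dr
=\int_{c/4}^\infty\Big(\frac{8r}c-3\Big)e^{-r^2/2}dr
\le\frac{e^{-c^2/32}}{c}\Big(8-\frac{12c^2}{16+c^2}\Big),
\]
and the last bracket is below $0.7$. The range $r>c/4$ therefore adds at most
\[
\frac{e^{-c^2/32}(0.086c^2+c-5.5)}c\le\frac{0.1315\,c^2e^{-c^2/32}}{c}\le\frac{1.55}c
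\]
to the integral of $Q$. Here we used $c-5.5\le c^2/22$ and $c^2e^{-c^2/32}\le32/e$.

Put $A=2-\phi(0)/(4c)$, which is larger than $\phi(0)/c$. Then \eqref{eq:layer} gives
\[
\frac{\bFDR}q\le e^{-c}+A\,\pi_0\{1+\log(1/\pi_0)\}\le e^{-c}+A<2,
\]
because $ce^{-c}<0.034<\phi(0)/4$.
\end{proof}

\noindent\textbf{Theorem \ref{thm:adaptive}.} For $q\le1/4$, SL$(q)$ and Storey$(q)$ have bFDR at most $q(1+b_q)$, and TSSL$(q)$ has bFDR at most $2q+qb_q/(1-q)$. Both adaptive procedures have bFDR at most $q(3+2z_q^{2/3})$.

\begin{proof}
Let $q'=q(1-q)$ for Storey$(q)$ and $q'=q$ for TSSL$(q)$. The first stage of TSSL never rejects a $p$-value above $q$. Thus, for both procedures and all $w\le w_0$, we have $\ell(w)\le q'/(1+Y)$, where
\[
Y=\#\{j\ne i:\mu_j=0,\ aw_0+\sigma\varepsilon_j<\zeta\}\sim\text{Binomial}(m_0-1,P_0),\qquad P_0=\Phi\Big(\frac{\zeta-aw_0}\sigma\Big).
\]
Since $\E[1/(1+Y)]=\{1-(1-P_0)^{m_0}\}/(m_0P_0)$, inequality \eqref{eq:master} and Lemma \ref{lem:path} show that, for $w_0\ge az_\lambda$,
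\begin{equation}\label{eq:adaptive}
\bFDR\le\bPhi(w_0)+\frac{q'}{P_0}\min\Big\{\frac1{\sigma^2},\ \frac12+\phi(0)\frac{w_0-az_\lambda}\sigma\Big\}.
\end{equation}
Take $w_0=z_\lambda$ and $x=(1-a)z_\lambda/\sigma\in[0,\sigma\zeta]$. Then $P_0\ge\Phi(x)$. The function $\{1/2+\phi(0)x\}/\Phi(x)$ is nondecreasing on $[0,\infty)$, because $\Phi(x)-x\phi(x)\ge1/2$ there. Its value at $\zeta$ is $b_q/(1-q)$. Hence $\bFDR\le\lambda+q'b_q/(1-q)$, which gives the first bound for each adaptive procedure. For SL, \eqref{eq:adaptive} holds with $q$ in place of $q'/P_0$, and gives $q(1+b_q)$. The last claim follows from $P_0\ge1/2$ and $\min\{\sigma^{-2},\sigma\zeta\}\le\zeta^{2/3}$.
\end{proof}

\noindent\textbf{Proposition \ref{prop:tssl}.} For $q\le1/4$ and $m\ge2$, the worst-case bFDR of TSSL$(q)$ is at least $(2-1/m)q$.

\begin{proof}
Choose $0<t_1<q(m-1)/m$ and $t_1<t_0<t_1+q$. Take one null and $m-1$ non-nulls with mean $\mu=z_{t_1}-z_{t_0}$. As $\rho\to1$, the null $p$-value tends to $\bPhi(W)$ and all the others tend to $\bPhi(W+\mu)$. Since $z_{t_0}>0$, on the event $W>z_{t_0}$ we have
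\[
\bPhi(W+\mu)<t_1,\qquad0<\bPhi(W)-\bPhi(W+\mu)\le t_0-t_1<q.
\]
On this event, for $\rho$ close enough to one, the first stage rejects all the non-nulls. If it does not also reject the null, then the second stage does, since its slope is $q$. The null is thus the last rejection. By Fatou's lemma, $\liminf_{\rho\to1}\bFDR\ge t_0$. Finally, $t_0$ can be taken arbitrarily close to $(2-1/m)q$.
\end{proof}

\subsection{Technical Lemmas}

The first lemma builds on Lemma 2 of \citet{sxf24}, which computes the measure of the values of $p_i$ that make $H_i$ the last rejection. The reduction for TSSL uses the leave-one-out observation of \citet{mx26}.

\begin{lemma}\label{lem:rep}
For each of the three procedures,
\[
\P(H_i\text{ is the last rejection},\ W\le w_0)\le\E\int_{-\infty}^{w_0}\ell(w)1\{T(w)\le\lambda\}\frac{\phi(y(w))}\sigma\,dw,
\]
with equality for \textnormal{SL}$(q)$ and \textnormal{Storey}$(q)$. Given $W$ and $(X_j)_{j\ne i}$, the density of $T$ is at most $1/\ell$. Moreover, $T$ is the largest $t\ge0$ such that
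\begin{equation}\label{eq:support}
t-t'\le\ell\{N(t)-N(t')+U\}\qquad\text{for all }t'\in[0,t].
\end{equation}
In particular, $T\le q$ for \textnormal{SL}$(q)$.
\end{lemma}

\begin{proof}
Let $V^*(t)=\max_{t'\ge t}V(t')$ and $\mathcal A=\{t:V(t)=V^*(t)\ge V^*(0)-\ell\}$. The function $V^*$ is continuous. Apart from finitely many points, its slope is $-1$ where $V^*=V$ and $0$ elsewhere. Hence $t\mapsto V^*(0)-V^*(t)$ maps $\mathcal A$ onto $[0,\ell]$ and preserves measure. It sends $T$ to $U\ell$, so $T$ is uniform on $\mathcal A$, a set of measure $\ell$.

Clearly $T$ satisfies \eqref{eq:support}. Conversely, \eqref{eq:support} implies $V^*(t)\ge V^*(0)-U\ell$, and so $t\le T$. For SL, taking $t'=0$ gives $T\le\ell m=q$.

Suppose $p_i\le\lambda$. The support line with slope $\ell$, applied to all the $p$-values and capped at $q$ in the Storey case, maximizes $V(t)+\ell1\{t\ge p_i\}$. Apart from finitely many values of $p_i$, its threshold equals $p_i$ if and only if $p_i\in\mathcal A$. So for SL and Storey$(q)$, $H_i$ is the last rejection exactly when $p_i\in\mathcal A\cap[0,\lambda]$, up to a null event.

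For TSSL we need only one implication. Suppose $H_i$ is the last rejection, and let $\tau_1\le q$ be the first-stage threshold. Then $\tau_1\le p_i\le\tau_1+q\le\lambda$. If $p_i>\tau_1$, deleting $p_i$ lowers the first-stage objective only beyond its maximizer. Thus $R_1^{(i)}=R_1$, and the second-stage slope is $\ell$. If $p_i=\tau_1$, then $R_1^{(i)}\le R_1$, so $\ell$ lies between $q/m$ and $q/(m-R_1)\le\infty$. Both of these slopes give the threshold $p_i$, and hence so does $\ell$. In either case $p_i\in\mathcal A$.

Finally, given $W=w$ and $(X_j)_{j\ne i}$, the density of $p_i$ is $\phi(u)/\{\sigma\phi(z)\}$. Integrate it over $\mathcal A\cap[0,\lambda]$, multiply by $\phi(w)$, and apply \eqref{eq:rotate}.
\end{proof}

The second bound in the next lemma takes an envelope over all possible thresholds. Related envelope arguments are used for BH by \citet{lei26} and \citet{wei26}.

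\begin{lemma}\label{lem:path}
For each of the three procedures and every $w_0\ge az_\lambda$,
\[
\int_{-\infty}^{w_0}1\{T(w)\le\lambda\}\frac{\phi(y(w))}\sigma\,dw\le\min\Big\{\frac1{\sigma^2},\ \frac12+\phi(0)\frac{w_0-az_\lambda}\sigma\Big\}.
\]
For \textnormal{SL}$(q)$, also $S(r)\le\min\{2r/\sigma^2,\ r+1+c/(1+a)\}$.
\end{lemma}

\begin{proof}
Raising $w$ to $w'$ applies the map $\psi(t)=\bPhi(\bPhi^{-1}(t)+a(w'-w))$ to every $p$-value. This map is increasing, and it is $1$-Lipschitz on $[0,1/2]$. Hence, if $t\le\lambda$ satisfies \eqref{eq:support} at $w$ and $\ell(w')\ge\ell(w)$, then $\psi(t)$ satisfies \eqref{eq:support} at $w'$.

The same argument with $U=0$ and slope $q/m$ shows that $R_1^{(i)}$ is nondecreasing in $w$. So $\ell$ is nondecreasing in $w$ for all three procedures. It follows that the $u$-coordinate of $T(w)$ is nonincreasing on $\{w:T(w)\le\lambda\}$. On this set, $y(w')-y(w)\ge\sigma(w'-w)$ for $w'>w$. The part of the set where $|y(w)|\le r$ therefore has measure at most $2r/\sigma$. This gives $S(r)\le2r/\sigma^2$, and integration against $r\phi(r)\,dr$ gives the bound $1/\sigma^2$.

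Next, $T(w)\le\lambda$ implies $y(w)\le(w-az_\lambda)/\sigma$. Thus $\phi(y(w))\le\phi(\min\{0,(w-az_\lambda)/\sigma\})$, which integrates to the second bound. For SL, the same inequality shows that $\nu_r(w)=0$ when $w<a\zeta-\sigma r$, which gives the second bound on $S(r)$.
\end{proof}

So far the distribution of the non-null $X_j$ has played no role. The next lemma uses it to show that $\nu_r$ cannot be large at two distant values of the factor. Step 3 is the reflection described in the introduction. It is related to the bound on the score of a Gaussian mixture in \citet[Lemma A.1]{jz09}.

\begin{lemma}\label{lem:pair}
Consider \textnormal{SL}$(q)$ with $c\ge5$ and $0<r\le c\min\{1/4,a/2\}$. Suppose that $\nu_r(w_1)>0$ and $s\coloneqq(w_2-w_1)/\sigma\ge2r$. Then $C\coloneqq\sigma(w_1+w_2)/2\ge ac$, and
\[
\nu_r(w_1)\nu_r(w_2)\le\frac{32+15/\rho}{\pi_0}\,e^{-\Psi_C(s)},
\]
where
\[
\Psi_C(s)\coloneqq Cs-\max\Big\{\frac{g(2C-g)}\rho,\ 2Cr\Big\},\qquad g\coloneqq2r-\sigma^2s.
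\]
\end{lemma}

\begin{proof}
Consider the point with $y=-r$ at $w_1$ and the point with $y=r$ at $w_2$. Their $z$-coordinates are
\[
z_1=(w_1+\sigma r)/a,\qquad z_2=(w_2-\sigma r)/a.
\]
The hypotheses give $\zeta\le z_1\le z_2$. Put $c_k=\sigma z_k\ge c$ and $t_k=\bPhi(z_k)$. The $u$-coordinates of the two points are $u_1=c_1+ar$ and $u_2=c_2-ar$, and
\[
d\coloneqq u_1-u_2=g/a,\qquad u_1+u_2=c_1+c_2=2C/a.
\]
In particular $C\ge ac$. Define
\[
\delta=\frac{\log2}{c_2},\qquad I=[u_1-2r/a,\ u_1+\delta],\qquad h(u)=\sum_{j=1}^m\phi(u-\theta_j).
\]
We have $I\subset[0,2u_2]$, because $2r/a\le c$ and $2u_2-u_1\ge c/4>\delta$.

\medskip
\noindent\textbf{Step 1: many $p$-values must lie just below $T(w_1)$.} Let $\gamma=2^{-c_1/c_2}$. Then $1-\gamma\ge c_1/(2c_2)$ and $\gamma t_1\ge\bPhi(z_1+\sigma\delta)$. Work at $w_1$, and suppose that $|y(w_1)|\le r$. Then $T\ge t_1$, and each $p_j\in(\gamma T,T]$ has $X_j\in I$. Applying \eqref{eq:support} with $t=T$ and $t'=\gamma T$, and dividing by $T$, we obtain
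\[
1-\gamma\le\frac\ell{t_1}\Big(1+\sum_{j\ne i:\,X_j\in I}\min\{1,t_1/p_j\}\Big).
\]
Since $\bPhi/\phi$ decreases, each summand is at most $\omega(X_j)$, where $\omega(u)=1$ for $u\ge u_1$ and $\omega(u)=\phi(z_1)/\phi(aw_1+\sigma u)$ for $u<u_1$. Markov's inequality gives
\begin{equation}\label{eq:upper}
\nu_r(w_1)\le\frac{2c_2}{c_1}\,\frac{\ell}{t_1}\,(1+n^+),\qquad n^+\coloneqq\int_Ih(u)\omega(u)\,du.
\end{equation}

\noindent\textbf{Step 2: few $p$-values can lie just above $T(w_2)$.} Work at $w_2$. Let $t_2'=\bPhi(z_2-\sigma\delta)$, $\Lambda=t_2'/\ell$ and $M=N(t_2')-N(t_2)$. If $|y(w_2)|\le r$, then $T\le t_2$. This implies $V(t_2')\le V(T)$, and hence $M\le\Lambda$. By the density bound in Lemma \ref{lem:rep},
\[
\nu_r(w_2)\le\min\{1,\Lambda\}\,\P(M\le\Lambda).
\]
Write $M=\sum_j\xi_j$ with independent Bernoulli variables $\xi_j$. For an integer $k\ge0$,
\[
\E[M]\,\P(M\le k)\le\sum_j\P(\xi_j=1)\P(M-\xi_j\le k)=\E[M1\{M\le k+1\}].
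\]
The right side is at most $k\P(M\le k)+(k+1)\P(M=k+1)$, so $(1+\E M)\P(M\le k)\le k+1$. Let $n^-=\int_{u_2-\delta}^{u_2}h(u)\,du$. The omitted index $i$ contributes less than $1/2$ to $n^-$, so $\E M\ge n^--1/2$. Taking $k=\lfloor\Lambda\rfloor$ gives
\begin{equation}\label{eq:lower}
\nu_r(w_2)\le\frac{2t_2'}{\ell\,(1/2+n^-)}.
\end{equation}

\noindent\textbf{Step 3: reflection about $u_2$.} Define
\[
h_*=\sum_{j:\,0\le\theta_j\le2u_2}\phi(u_2-\theta_j)\ \ge\ m_0\phi(u_2),\qquad J(x)=u_2x-x^2/2.
\]
Let $u\in[0,2u_2]$ and $x=|u-u_2|$. If $\theta_j\in[0,2u_2]$, then
\[
e^{-u_2x-x^2/2}\le\frac{\phi(u-\theta_j)}{\phi(u_2-\theta_j)}\le e^{J(x)}.
\]
There are at most $m-m_0$ other indices, and each of them satisfies $\phi(u-\theta_j)\le\phi(u_2-x)\le e^{J(x)}h_*/m_0$. Consequently
\[
n^-\ge h_*e^{-\delta^2/2}\int_0^\delta e^{-c_2x}dx\ge\frac{h_*}{2.02\,c_2},\qquad
n^+\le\frac{h_*}{\pi_0}\int_Ie^{J(|u-u_2|)}\omega(u)\,du.
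\]
We split the last integral into three parts.
\begin{itemize}
\item For $u=u_1+x$ with $0\le x\le\delta$, the integrand is at most $e^{J(|d|)+c_2x}$, since $J$ is $c_2$-Lipschitz on $[0,u_2]$. This part is at most $e^{J(|d|)}/c_2$.
\item If $d>0$, consider $u=u_1-x$ with $0\le x\le d$. The logarithm of the integrand is $J(d)-(2c_2-3ar)x-\rho x^2/2$. Since $2c_2-3ar\ge1.25c_2$, this part is at most $0.8e^{J(d)}/c_2$.
\item For $u\le\min\{u_1,u_2\}$, the integrand is $\omega(u)\phi(u)/\phi(u_2)$. By \eqref{eq:rotate} at $w_1$, it equals $\phi(u_1)\phi(y)/\{\phi(u_2)\phi(r)\}$. This part is at most $(2r/a)e^{r^2/2}\phi(u_1)/\phi(u_2)$.
\end{itemize}
Since $e^{J(|d|)}=e^{2u_2d_+}\phi(u_1)/\phi(u_2)$, where $d_+=\max\{d,0\}$, we obtain
\begin{equation}\label{eq:counts}
\frac{1+n^+}{1/2+n^-}\le\max\Big\{2,\frac{n^+}{n^-}\Big\}\le\frac{2.02}{\pi_0}\,\frac{\phi(u_1)}{\phi(u_2)}\Big(1.8e^{2u_2d_+}+\frac{2rc_2}ae^{r^2/2}\Big).
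\end{equation}
The right side exceeds $2$ because $J(|d|)\ge0$.

\medskip
\noindent\textbf{Step 4: combining the bounds.} Since $z_2\ge z_1\ge5$ and $\sigma\delta=(\log2)/z_2$,
\[
\frac{t_2'}{t_1}\le\frac{2\phi(z_2)}{z_2-(\log2)/z_2}\cdot\frac{1+z_1^2}{z_1\phi(z_1)}\le2.14\,\frac{c_1}{c_2}\,\frac{\phi(z_2)}{\phi(z_1)}.
\]
By \eqref{eq:rotate}, $\phi(z_2)\phi(u_1)/\{\phi(z_1)\phi(u_2)\}=\phi(w_2)/\phi(w_1)=e^{-Cs}$. Thus \eqref{eq:upper}--\eqref{eq:counts} give
\[
\nu_r(w_1)\nu_r(w_2)\le\frac{17.3}{\pi_0}\,e^{-Cs}\Big(1.8e^{2u_2d_+}+\frac{2rc_2}ae^{r^2/2}\Big).
\]
In the first term, $2u_2d=g(2C-g)/\rho$. In the second, $c_2\le2C/a$ and $r\le C/2$, so
\[
\frac{2rc_2}ae^{r^2/2}\le\frac4\rho\,Cr\,e^{-7Cr/4}e^{2Cr}\le\frac{16}{7e\rho}\,e^{2Cr}\le\frac{0.85}\rho\,e^{2Cr}.
\]
The lemma follows, since $17.3\times1.8<32$ and $17.3\times0.85<15$.
\end{proof}

\begin{lemma}\label{lem:time}
Consider \textnormal{SL}$(q)$ with $c\ge5$ and $0<r\le c\min\{1/4,a/2\}$.

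\textnormal{(a)} With $K=\log\{(32+15/\rho)/\pi_0\}$, we have $S(r)\le4r/(1+\sigma^2)+(K+2)/(ac)$.

\textnormal{(b)} If $\rho\ge1/2$, then $S(r)\le4r+\{6.2+\log(1/\pi_0)-4r^2\}/c$.
\end{lemma}

\begin{proof}
Let $\nu(w)=\nu_r(w)1\{w\le\zeta+\sigma\}$, and let $K$ be at least the value in (a). Suppose $s_0\ge2r$ is such that $\Psi_C(s_0)\ge K$ for every $C$ arising from a pair with $s\ge s_0$ and $\nu(w_1)\nu(w_2)>0$. We claim that
\begin{equation}\label{eq:claim}
S(r)\le s_0+2/(ac).
\end{equation}
Indeed, $g\le2r\le C$ and $g$ decreases in $s$, so $\Psi_C(s)\ge\Psi_C(s_0)+ac(s-s_0)$ for $s\ge s_0$. By Lemma \ref{lem:pair},
\[
\nu(w_1)\nu(w_2)\le e^{-ac(s-s_0)}.
\]
This inequality is trivial when $s<s_0$, so it holds for all real $w_1,w_2$. Hence the suprema of $\nu(w)e^{-acw/\sigma}$ and of $\nu(w)e^{acw/\sigma}$ have product at most $e^{acs_0}$. It follows that there is an interval $\mathcal I$ of length $s_0$ with $\nu(w)\le\exp\{-ac\operatorname{dist}(w/\sigma,\mathcal I)\}$ for all $w$. Integration proves \eqref{eq:claim}.

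The condition $\Psi_C(s_0)\ge K$ is equivalent to the two inequalities
\begin{align}
C(s_0-2r)&\ge K,\label{eq:cond1}\\
C\{(1+\sigma^2)s_0-4r\}+(2r-\sigma^2s_0)^2&\ge\rho K.\label{eq:cond2}
\end{align}
Both hold for $s_0=4r/(1+\sigma^2)+K/(ac)$, which proves (a).

For (b), take $K=4.2+\log(1/\pi_0)$, which is allowed since $\log62<4.2$. Put $L=K+2$ and $D=4r+(L-4r^2)/c$, so that $D\ge3r+L/c$. We must show $S(r)\le D$. By Lemma \ref{lem:path} we may assume $\sigma^2D<2r$. Since $0<2-3\sigma^2\le a+a^2$, this implies
\[
cr>\frac{\sigma^2L}{2-3\sigma^2}\ge\frac{\sigma^2L}{a+a^2}=L\Big(\frac1a-1\Big).
\]
Set $s_0=D-2/(ac)$. As $L-2/a>3$, we have $s_0\ge3r$. Inequality \eqref{eq:cond1} follows from $C(s_0-2r)\ge a(cr+L)-2\ge K$.

Writing $C=\eta c$, where $\eta\ge a$, the left side of \eqref{eq:cond2} equals
\[
\sigma^2s_0(\eta c-4r+\sigma^2s_0)+4r^2(1-\eta)+\eta(L-2/a).
\]
Suppose $\eta\le1$. The first term is nonnegative, because $\eta c-4r+\sigma^2s_0\ge r(1-a)\{3(1+a)-4\}$. The second is also nonnegative. The third is at least $aK-2(1-a)\ge a^2K$, since $aK\ge2$. So \eqref{eq:cond2} holds.

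Suppose instead that $\eta>1$. From $w_2\le\zeta+\sigma$ we get $C\le c+\sigma^2(1-s/2)$, so $3r\le s<2$. Then $4r^2<L-2/a$, that is, $s_0>4r$. The left side of \eqref{eq:cond2} is therefore increasing in $C$, and the case $\eta=1$ applies. Now \eqref{eq:claim} gives $S(r)\le D$.
\end{proof}

\subsection{Asymptotic formulas for the worst-case bFDR}

In the lower bounds, all non-nulls have $\theta_j=\theta>0$. We first let $m\to\infty$ with $q$, $\rho$, $\theta$ and the limiting proportions $\pi_0$ and $\pi_1=1-\pi_0$ fixed. For each $w$, the Glivenko--Cantelli theorem shows that $V$ converges uniformly to a continuous function $V_\infty$, and $\ell\to0$. Every limit point of $T(w)$ thus maximizes $V_\infty$. Once the maximizers are located, Fatou's lemma gives a lower bound through the equality case of \eqref{eq:master}.

For SL we have $V_\infty'=f-1$, where $f=f_0+f_1$ and, by \eqref{eq:rotate},
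\[
f_0=\frac{q\pi_0\,\phi(y)}{\sigma\phi(w)},\qquad f_1=\frac{q\pi_1\,\phi(u-\theta)}{\sigma\phi(z)}=f_0\,\frac{\pi_1}{\pi_0}\,e^{\theta u-\theta^2/2}.
\]

\begin{proof}[Proof of Theorem \ref{thm:sharp}(a)]
As $q\to0$ we have $c\to\infty$. In \eqref{eq:layer}, use Lemma \ref{lem:time}(a) for $r\le c\min\{1/4,a/2\}$, and $S(r)\le r+1+c$ for larger $r$. Since $\pi_0K$ is bounded in $\pi_0$, we get $\bFDR/q\le2/(1+\sigma^2)+o(1)$ uniformly in $m$ and $\mu$.

For the lower bound, fix $\pi_0\in(0,1)$ and $\beta\in(a,1)$. Put $z_*=\beta\zeta/a$ and $\theta=\sigma z_*+\kappa$, where $\kappa>0$ solves $q\pi_1\phi(\kappa)=\sigma\phi(z_*)$. Since $\log(1/q)\sim\zeta^2/2$, a solution exists for small $q$, and $\kappa/\zeta\to k\coloneqq(\beta^2/a^2-1)^{1/2}$.

Let $w=\beta\zeta+\sigma x$ with $x$ fixed. Since $\beta<1$, we have $\sup_y f_0\to0$. At a fixed value of $y$,
\[
\frac{\log f_1}\zeta\to\frac{k+\sigma\beta/a}{a}\Big(\frac x\Gamma-y\Big),\qquad\Gamma\coloneqq\frac{k+\sigma\beta/a}{\sigma^2k+\sigma\beta/a}.
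\]
Fix $\epsilon>0$, and let $t_-<t_+$ be the points with $y=x/\Gamma-\epsilon$ and $y=x/\Gamma+\epsilon$. Then $f_1(t_-)\to\infty$ and $f_1(t_+)\to0$. As $\log f_1$ is concave in $y$, for small $q$ the function $V_\infty$ is strictly decreasing beyond $t_+$.

By the same concavity, as $t$ moves down from $t_-$ to $0$, the integral $\int_t^{t_-}(f_1-1)$ first increases and then decreases. Its value at $t=0$ is at least $q\pi_1/2-t_-$, which is positive because $t_-=o(q)$. Hence $V_\infty(t)<V_\infty(t_-)$ for all $t<t_-$. All maximizers therefore lie in $[t_-,t_+]$, and Fatou's lemma gives
\[
\liminf_{q\to0}\frac{\BSL(q,\rho)}q\ge\pi_0\int_{-\infty}^\infty\phi(x/\Gamma)\,dx=\pi_0\Gamma.
\]
As $\beta\to1$ we have $k\to\sigma/a$ and $\Gamma\to2/(1+\sigma^2)=2/(2-\rho)$. Finally let $\pi_0\to1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(b)]
Take $a=\theta^{-5}$ and $\pi_1/\pi_0=e^{-\theta}$, and let $\theta\to\infty$ with $q$ fixed. Uniformly for $|w|\le\theta$ and $0\le z\le\theta^2$,
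\[
f_0=q+o(1),\qquad f=f_0\{1+e^{\theta(u-\theta/2-1)}\}.
\]
In this range, $f=1$ forces $u=\theta/2+1+o(1)$. At such a point, in the variables $(w,u)$,
\[
\partial_u\log f=\theta(1-f_0)+ay>0,\qquad\partial_w\log f=az.
\]
There is thus exactly one solution $u(w)$ in the range, and it is the unique maximizer of $V_\infty$. Indeed, $V_\infty<0$ for $z<0$. The region $z>\theta^2$ can lower $V_\infty$ by at most $\bPhi(\theta^2)$, which is outweighed by the region $\theta\le z\le\theta^2$, where $f\ge2$.

Implicit differentiation gives $u'(w)=-a\{1+o(1)\}/(2-2q)$. Along the curve of maximizers we therefore have
\[
\sigma\,\frac{dy}{dw}=\sigma^2-\sigma au'(w)=1-\rho\,\frac{1-2q}{2-2q}+o(\rho).
\]
The curve covers $|y|\le\theta/2$, and both $\bPhi(\theta/2)$ and $\pi_1$ are $o(\rho)$. Changing variables from $w$ to $y$,
\[
\frac{\BSL(q,\rho)}q\ge\pi_0\int_{-\theta}^{\theta}\frac{\phi(y)}\sigma\,dw\ge1+\rho\,\frac{1-2q}{2-2q}+o(\rho).
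\]
This exceeds one for large $\theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:storey}]
For fixed $\rho$, take $w_0=\beta\zeta$ in \eqref{eq:adaptive}, with $1<\beta<1/a$. Then $\bPhi(w_0)=o(q)$ and $P_0\to1$, so $\limsup_{q\to0}\BSt(q,\rho)/q\le1/\sigma^2$. The upper bound on the supremum over $\rho$ follows from Theorem \ref{thm:adaptive}.

For the lower bounds we show that, whenever $\rho>0$ and $c\ge2$,
\begin{equation}\label{eq:wall}
\BSt(q,\rho)\ge\frac{q(1-q)}{\sigma^2}\Big\{2\Phi\Big(\frac{\sigma(1-a)\zeta}2\Big)-1\Big\}.
\end{equation}
Let $u_0=\sigma\zeta(1+a)/(2a)$ and $\pi_1/\pi_0=e^{\theta^2/2-\theta u_0}$. Fix $w\in[a\zeta,\zeta]$. The point $t=q$ has $u$-coordinate $u_q=(\zeta-aw)/\sigma\in[0,u_0)$. As $m\to\infty$,
\[
m_0\ell\to L_w\coloneqq\frac{q(1-q)}{\int_{-\infty}^{u_q}\phi(u)\{1+e^{\theta(u-u_0)}\}\,du}\le2q.
\]
We have $V_\infty'=-1$ for $t>q$, and for $t<q$,
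\[
V_\infty'=\frac{L_w\,\phi(y)}{\sigma\phi(w)}\{1+e^{\theta(u-u_0)}\}-1.
\]
Since $q/\phi(w)\le1/\zeta$, this is at most $4\phi(0)/c-1<0$ when $u\le u_0$. Every maximizer therefore has $u\ge u_0$.

Now let $\theta\to\infty$. Then $L_w\to q(1-q)/\Phi(u_q)\ge q(1-q)$. For $\epsilon>0$, the value of $V_\infty$ at $u_0$ exceeds its value at any $u\in[u_0+\epsilon,\infty]$ by at least
\[
L_w\int_{u_0}^{u_0+\epsilon}\phi(u)e^{\theta(u-u_0)}du-1,
\]
which tends to infinity. So the maximizers converge to $u_0$, and Fatou's lemma gives
\[
\BSt(q,\rho)\ge q(1-q)\int_{a\zeta}^{\zeta}\frac{\phi(\sigma w-au_0)}\sigma\,dw,
\]
which is \eqref{eq:wall}.

For fixed $\rho$, the factor in braces in \eqref{eq:wall} tends to one as $q\to0$. For $\sigma=\zeta^{-1/3}$, it is at least $2\Phi(1/4)-1$, because $1-a\ge\sigma^2/2$. The right side of \eqref{eq:wall} is then of order $q\zeta^{2/3}\asymp q\{\log(1/q)\}^{1/3}$.
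\end{proof}

\end{document}
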